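# Safe Stopping under Noise: Optimality certificates without curvature or distance bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** An underestimate sequence lets a gradient method stop with a certificate of $\epsilon$-optimality, but it is built from a known strong convexity constant. We show that neither this constant nor a bound on the distance to a solution is needed, even with noisy gradients. We assume only a convex composite objective on $\mathbb R^n$ and an unbiased oracle whose noise has $L^p$ norm at most a known $\sigma$, where $2\le p\le\infty$. On every such problem, our randomized method issues a false certificate with probability at most $\delta$. Suppose also that the gradient is $L$-Lipschitz, and that the $\epsilon$-sublevel set lies within distance $R$ of the initial point and has Gaussian width $w\le\sqrt nR$. Then, without knowing $L$, $R$ or $w$, the method stops with probability at least $1-\delta$ after
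$$1+\sqrt{LR^2/\epsilon}+(\sigma R/\epsilon)^2+(\sigma w/\epsilon)^{p/(p-1)}$$
oracle calls, up to polylogarithmic factors. A corresponding bound holds for nonsmooth functions. The terms in $R$ are the classical cost of finding an $\epsilon$-optimal point. We prove that the term in $w$ is necessary, up to a logarithm, for $\delta\le1/10$. This holds on every non-composite problem whose $\epsilon$-sublevel set is an ellipsoid and whose actual noise is at most $\sigma/2$. Thus, under bounded variance, certification multiplies the statistical cost by $n$ in the worst case, while for $p>2$ the extra term is of lower order once $\sigma R/\epsilon$ is large.

## 1 Introduction

This work concerns the question of when a first order method may stop on the problem
$$\min_{x\in\mathbb R^n}\{F(x):=f(x)+h(x)\}.\tag{1}$$
Here $f:\mathbb R^n\to\mathbb R$ is convex, and $h$ is a proper closed convex function with a computable proximal map. The value $F^*:=\inf F$ may be $-\infty$. A point $x_0\in\operatorname{dom}h$ is given, and $f$ is accessed as follows.

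**Assumption 1.** Numbers $\sigma\ge0$ and $p\in[2,\infty]$ are known. An oracle call at $x$ returns a fresh random vector $G$, whose law depends measurably on $x$ alone, with
$$\mathbb EG=f'(x)\in\partial f(x),\qquad\big(\mathbb E\|G-f'(x)\|^p\big)^{1/p}\le\sigma .$$

The case $p=2$ is bounded variance, and $p=\infty$ is almost surely bounded noise. We write $q:=p/(p-1)\in[1,2]$. Our certificates rely on Assumption 1 alone. The next assumption is used only to bound the running time, and its constants are never given to the algorithm.

**Assumption 2.** For all $x,y$ we have $\|f'(x)-f'(y)\|\le L\|x-y\|+M$. The value $F^*$ is finite, and the set $K_\epsilon:=\{x:F(x)\le F^*+\epsilon\}$ lies in the ball of radius $R>0$ about $x_0$.

The Gaussian width of $K_\epsilon$ is $w:=\mathbb E\sup_{x\in K_\epsilon}\langle\zeta,x\rangle$, where $\zeta\sim\mathcal N(0,I)$. It satisfies $w\le\sqrt nR$.

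Building on geometric descent [4] and optimal quadratic averaging [8], Jahani, Gudapati, Ma, Tappenden and Takáč [14] introduced underestimate sequences. Their accelerated methods carry a global quadratic lower bound on $F$, and stop when its minimum is within $\epsilon$ of the current objective value. The curvature of that quadratic is the strong convexity constant $\mu$. If the user overestimates $\mu$, the certificate can be false.

Other certificates for the objective gap need similar information. The stochastic lower bounds in [11, 20, 23] use a bounded domain or a strong convexity constant. The recent stopping rules of Aolaritei, Lévy, Bach and Jordan [1] use $\mu$, and the computable gaps of Grimmer and Wang [12] use a distance bound. The confidence intervals of Mak, Morton and Wood [22] are asymptotic and require solving sampled problems.

Parameter-free methods avoid these inputs by promising something different. Carmon and Hinder [5] bound the gap in terms of the unknown distance to a solution. Lan, Ouyang and Zhang [21] certify a small gradient, and [26] certifies a stationarity residual under noise. The W-certificates of [15, 27] become bounds on the gap once a growth modulus is supplied.

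The obstacle is simple. A convex function may look like a round bowl at every queried point, and still have a long, shallow valley leading to much lower values. We show that random linear perturbations can rule out such a valley, and we determine the cost of doing so.

### 1.1 Contributions

- **Certificates from convexity and a noise bound.** We give a method whose probability of stopping at a point with $F(\hat x)-F^*>\epsilon$ is at most $\delta$, on every problem satisfying Assumption 1 (Theorem 3).

- **An accelerated stopping time.** Under Assumption 2, the same method stops with probability at least $1-\delta$ within $O(\Lambda^9T)$ calls, where
$$T:=1+\sqrt{\frac{LR^2}{\epsilon}}+\Big(\frac{(M+\sigma)R}{\epsilon}\Big)^2+\Big(\frac{\sigma w}{\epsilon}\Big)^q,\qquad\Lambda:=1+\log\frac{nT}{\delta}+|\log R|.\tag{2}$$
Apart from its last term, $T$ is the classical complexity of reaching accuracy $\epsilon$ when all constants are known [19, 24].

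- **The cost of safety.** Let $h=0$ and $\delta\le1/10$. The last term of $T$ is necessary, up to a logarithm, on each individual problem for which $K_\epsilon$ is an ellipsoid and the actual noise is at most $\sigma/2$ (Theorem 4). The lower bound applies even when the oracle happens to be exact.

- **Underestimate sequences without $\mu$.** In the strongly convex composite setting of [14], with noise added, restarts produce an underestimate sequence with high probability. Given an upper estimate of the initial gap, accuracy $\epsilon$ is certified after $\widetilde O\big(\sqrt{L/\mu}+\sigma^2/(\mu\epsilon)+(n\sigma^2/(\mu\epsilon))^{q/2}\big)$ calls (Corollary 1).

To our knowledge, these are the first non-asymptotic guarantees for certifying the objective gap from noisy subgradients with no bound on curvature or distance.

Several ingredients are borrowed. Random probes are a classical way to detect hidden directions of matrices [7, 18] and of convex bodies [3]. Random multipliers on stochastic gradients are used for asymptotic inference in [10]. Our inner iteration combines anytime averaging [6] with an extragradient step, as in [16], in the form due to Tseng [25]. Truncating stochastic gradients is as in [23], and the use of rare outliers in lower bounds goes back to Bahadur and Savage [2]. The new step is to draw each linear perturbation from the covariance of the errors of all earlier runs, and to prove that this feedback exposes a false certificate.

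### 1.2 Paper Outline

Section 2 defines safe stopping rules. Section 3 derives a lower bound on $F$ from one run of an accelerated method. Section 4 combines several runs into a test, and Section 5 removes its parameters. Section 6 proves the complexity lower bound, and Section 7 concludes.

## 2 Safe Stopping Rules

**Definition 1.** A possibly randomized algorithm is *$(\epsilon,\delta)$-safe* if, for every problem (1), initial point and oracle satisfying Assumption 1,
$$\mathbb P\big(\text{the algorithm stops and its output }\hat x\text{ has }F(\hat x)>F^*+\epsilon\big)\le\delta .$$

A safe algorithm may run forever. In particular, it must do so with probability at least $1-\delta$ when $F^*=-\infty$.

Recall from [14] that points $x^{(k)}$, functions $\phi_k$ and numbers $\alpha_k\in(0,1)$ form an underestimate sequence if $\phi_k\le F$ and the gap $F(x^{(k)})-\min\phi_k$ contracts by the factor $1-\alpha_k$ at step $k$.

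**Proposition 1.** Let $x^{(0)}=x_0$ and $\epsilon_k=2^{-k}\epsilon_0$. For $k\ge1$, let $x^{(k)}$ be the output of an $(\epsilon_k,\delta_k)$-safe algorithm started at $x^{(k-1)}$. With probability at least $1-\sum_k\delta_k$, the points produced for $k\geq1$, the constant functions $\phi_k\equiv F(x^{(k)})-\epsilon_k$ and $\alpha_k=1/2$ satisfy the conditions of an underestimate sequence.

*Proof.* By a union bound, $\phi_k\le F^*$ for every point produced. The gap at stage $k$ equals $\epsilon_k$. ∎

## 3 Lower Bounds via Tilted Runs

In Sections 3 and 4 we translate coordinates so that $x_0=0$. Fix $\epsilon>0$, $\delta\in(0,1)$, an integer $N\ge1$ and a trial radius $D>0$. Set
$$\ell=\Big\lceil20+2\log\frac{nN}{\delta}\Big\rceil,\qquad s=7\sigma,\qquad B=sN^{1/p},\qquad\gamma=\frac{D^2}{\epsilon},$$
$$a_t=\frac{2t}{N(N+1)},\qquad W_t=\sum_{i\le t}a_i .$$
We will use
$$W_N=1,\qquad a_t\le\frac2N,\qquad\frac{a_t^2}{W_t}\le\frac4{N^2},\qquad B\le s\sqrt N,\qquad 165\,\ell Ne^{-\ell}\le\delta .$$

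### 3.1 Preliminary Technical Results

Both lemmas below are standard, see [13, 24] and [9], and we include their proofs.

Define $\operatorname{Med}(x)$ as follows. Make $8\ell$ calls at $x$. For each answer, find the smallest ball centered there that contains more than half of the answers. Return the center of the smallest of these balls.

**Lemma 1.** With probability at least $1-e^{-\ell}$, we have $\|\operatorname{Med}(x)-f'(x)\|\le6\sigma$.

*Proof.* Each answer lies within $2\sigma$ of $f'(x)$ with probability at least $3/4$. By Hoeffding's inequality, more than half of them do so with probability at least $1-e^{-\ell}$. The selected ball then has radius at most $4\sigma$ and contains one of these answers. ∎

**Lemma 2.** Let $Y_1,\dots,Y_N$ be adapted, with $|Y_t|\le b$ for a constant $b$. Let $\mathbb E_{t-1}$ denote conditional expectation, and put $V=\sum_{t\le N}Y_t^2$. With probability at least $1-Ne^{-\ell}$,
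$$\sum_{t\le k}(Y_t-\mathbb E_{t-1}Y_t)\le3\sqrt{\ell V}+2b\ell\qquad\text{for all }k\le N .$$

*Proof.* Assume $b>0$. For $|y|\le1/2$ we have $e^{y-y^2}\le1+y$. Hence, for $0<\theta\le1/(2b)$, the process
$$\exp\Big(\theta\sum_{t\le k}(Y_t-\mathbb E_{t-1}Y_t)-\theta^2\sum_{t\le k}Y_t^2\Big)$$
is a supermartingale. By the maximal inequality, all the partial sums are at most $\theta V+\ell/\theta$, except with probability $e^{-\ell}$. Take a union bound over $\theta=2^{-i}/b$ for $1\le i\le N$.

Let $\theta_*=\sqrt{\ell/V}$, so that $\theta_*\ge2^{-N}/b$. If $\theta_*\ge1/(2b)$, then $\theta=1/(2b)$ gives the bound $\sqrt{\ell V}+2b\ell$. Otherwise some grid point lies in $[\theta_*,2\theta_*]$, and it gives $3\sqrt{\ell V}$. ∎

### 3.2 A Lower Bound for Composite Functions

For a *tilt* $\xi\in\mathbb R^n$, let $F_\xi(x):=F(x)-\langle\xi,x\rangle$. The following routine applies an accelerated method to $F_\xi$. We write $\operatorname{prox}_{ah}(v)=\arg\min_x\{ah(x)+\frac12\|x-v\|^2\}$.

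**Algorithm 1** ($\operatorname{Run}(\xi)$). Set $y_0=z_0=0$. For $t=1,\dots,N$:

1. Set $\tilde y_t=(W_{t-1}y_{t-1}+a_tz_{t-1})/W_t$ and $\tilde c_t=\operatorname{Med}(\tilde y_t)$.
2. Set $x_t=\operatorname{prox}_{\gamma a_th}\big(z_{t-1}-\gamma a_t(\tilde c_t-\xi)\big)$. If $\|x_t\|>D$, abort.
3. Set $y_t=(W_{t-1}y_{t-1}+a_tx_t)/W_t$ and $c_t=\operatorname{Med}(y_t)$.
4. Make one more call at $y_t$, with answer $G_t$. Set $d_t=G_t-c_t$ if $\|G_t-c_t\|\le B$, and $d_t=0$ otherwise.
5. Set $z_t=x_t-\gamma a_t(c_t+d_t-\tilde c_t)$.

Define the computable quantities
$$E_k:=\frac1{2\gamma}\sum_{t\le k}\big(\|z_t-x_t\|^2-\|z_{t-1}-x_t\|^2\big),\qquad r:=\frac{z_N}{\gamma}.$$
The run *passes* if it does not abort and
$$\|z_N\|\le D,\qquad E_N+\langle\xi,y_N\rangle\le\epsilon/4.\tag{3}$$
A run that passes has $\|y_N\|\le D$ and $\|r\|\le\epsilon/D$. For steps that are not completed, we put $d_t=0$. For completed steps, let $e_t:=c_t+d_t-f'(y_t)$.

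**Lemma 3.** Whatever the vectors $\tilde c_t,c_t,d_t$, the updates above satisfy, for all $u\in\operatorname{dom}h$ and all $k\ge1$,
$$W_k\big(F_\xi(y_k)-F_\xi(u)\big)\le\frac{\|u\|^2-\|z_k-u\|^2}{2\gamma}+E_k+\sum_{t\le k}a_t\langle e_t,u-x_t\rangle.\tag{4}$$

*Proof.* By Step 2, the vector $h'_t:=(z_{t-1}-x_t)/(\gamma a_t)-\tilde c_t+\xi$ belongs to $\partial h(x_t)$. By Step 5,
$$z_{t-1}-z_t=\gamma a_t\big(f'(y_t)+e_t+h'_t-\xi\big).$$
Convexity of $f$ gives
$$\begin{aligned}W_tf(y_t)-W_{t-1}f(y_{t-1})-a_tf(u)&\le\langle f'(y_t),W_{t-1}(y_t-y_{t-1})+a_t(y_t-u)\rangle\\&=a_t\langle f'(y_t),x_t-u\rangle .\end{aligned}$$
Since $W_ky_k=\sum_{t\le k}a_tx_t$, convexity of $h$ gives $W_k(h(y_k)-h(u))\le\sum_{t\le k}a_t\langle h_t',x_t-u\rangle$. Therefore the left side of (4) is at most
$$\frac1\gamma\sum_{t\le k}\langle z_{t-1}-z_t,x_t-u\rangle+\sum_{t\le k}a_t\langle e_t,u-x_t\rangle .$$
To finish, sum the identity
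$$2\langle z_{t-1}-z_t,x_t-u\rangle=\|z_{t-1}-u\|^2-\|z_t-u\|^2+\|z_t-x_t\|^2-\|z_{t-1}-x_t\|^2 .\qquad∎$$

Inequality (4) is a lower bound on $F(u)$ that uses no smoothness. Its noise term is controlled next. What matters is that the leading term in (6) involves only the observed noise in the direction of $u$.

**Lemma 4.** Fix $u\in\mathbb R^n$, and condition on $\xi$ and on everything preceding the run. With probability at least $1-5Ne^{-\ell}$, the run is *regular for $u$*. This means that every value of $\operatorname{Med}$ is within $6\sigma$ of the corresponding subgradient, that
$$\sum_{t\le N}a_t^2\|d_t\|^2\le8\ell s^2/N,\tag{5}$$
and that, whenever $k$ steps have been completed,
$$\sum_{t\le k}a_t\langle e_t,u\rangle\le3\Big(\ell\sum_{t\le N}a_t^2\langle d_t,u\rangle^2\Big)^{1/2}+\frac{5\ell B\|u\|}{N}\le\frac{14\ell s\|u\|}{\sqrt N},\tag{6}$$
$$-\sum_{t\le k}a_t\langle e_t,x_t\rangle\le\frac{14\ell sD}{\sqrt N}.\tag{7}$$

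*Proof.* If $\sigma=0$ then $d_t=e_t=0$, so assume $\sigma>0$. By Lemma 1, all values of $\operatorname{Med}$ are accurate except with probability $2Ne^{-\ell}$.

Let $\mathbb E_{t-1}$ condition on everything before $G_t$ is drawn, which includes $x_t$ and $c_t$. If $c_t$ is accurate, then $G_t-c_t$ has conditional $L^p$ norm at most $s$. Hence $\mathbb E_{t-1}\|d_t\|^2\le s^2$, and
$$\|\mathbb E_{t-1}e_t\|\le\mathbb E_{t-1}\big[\|G_t-c_t\|\,\mathbf 1\{\|G_t-c_t\|>B\}\big]\le\frac{s^p}{B^{p-1}}=\frac BN.\tag{8}$$
For $p=\infty$ no truncation occurs, and the left side of (8) is zero.

Let $X_t=\|d_t\|^2/(s^2N)$ if $c_t$ is accurate, and $X_t=0$ otherwise. Then $0\le X_t\le1$, so $\mathbb E_{t-1}e^{X_t}\le1+2/N$. Thus $\sum_tX_t\le2\ell$ except with probability $e^{2-2\ell}\le e^{-\ell}$. Together with $a_t\le2/N$, this gives (5).

Finally, $e_t=(d_t-\mathbb E_{t-1}d_t)+\mathbb E_{t-1}e_t$. Apply Lemma 2 to $a_t\langle d_t,u\rangle$ with $b=2B\|u\|/N$, and to $-a_t\langle d_t,x_t\rangle$ with $b=2BD/N$. Both variables are taken to be zero after an abort. Add the bias (8), and use (5), $B\le s\sqrt N$ and $3\sqrt8+5<14$. This gives (6) and (7), except with probability $2Ne^{-\ell}$. ∎

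## 4 A Certification Test and its Guarantees

Let $u$ be a minimizer, or nearly one. A run with $\xi=0$ bounds $F(y_N)-F(u)$, up to errors involving the unknown numbers $\langle r,u\rangle$ and $\langle d_t,u\rangle$. A bound on $\|u\|$ would control them, but none is available.

A run with tilt $\xi$ instead bounds $\langle\xi,u\rangle$, up to new errors of the same kind. We therefore draw $\xi$ from a Gaussian whose covariance dominates all earlier errors. If those errors are large in the direction of $u$, later runs can pass only by producing still larger ones, and this cannot continue for long.

Call $(N,D)$ *admissible* if $60\ell sD\le\epsilon\sqrt N$.

**Algorithm 2** ($\operatorname{Test}(N,D,\epsilon,\delta)$). Reject if $(N,D)$ is not admissible. Otherwise set
$$\tau=\frac{60\ell B}{N}+\frac{\epsilon}{D\sqrt n},\qquad\Sigma_0=\tau^2I,\qquad J=20\ell .$$
For $j=0,1,\dots,J$:

1. Set $\xi_0=0$ if $j=0$. Otherwise draw $\xi_j\sim\mathcal N(0,\Sigma_j)$.
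2. Execute $\operatorname{Run}(\xi_j)$, and reject if it does not pass.
3. Using the vectors of this run, set
$$\Sigma_{j+1}=\Sigma_j+1600\,\ell\Big(rr^\top+\sum_{t\le N}a_t^2d_td_t^\top\Big).$$

If all runs pass, accept and output the point $\hat x=y_N$ of run $0$.

The test makes $O(\ell^2N)$ oracle calls. The matrices need not be formed. Each vector $r$ or $a_td_t$ can be added to every pending tilt with an independent Gaussian coefficient, so $O(\ell)$ stored vectors suffice.

### 4.1 The Test is Safe

**Theorem 1.** Under Assumption 1, for any $N$ and $D$, the probability that Algorithm 2 accepts with $F(\hat x)>F^*+\epsilon$ is at most $\delta$.

*Proof.* We may assume that $(N,D)$ is admissible. Fix $u\in\operatorname{dom}h$ with $F(u)\le\min_{\|y\|\le D}F(y)$. We will show that
$$\mathbb P\big(\text{accept and }F(\hat x)>F(u)+\epsilon\big)\le\delta.\tag{9}$$
There is a sequence of such points along which $F(u)$ decreases to $F^*$. The events in (9) increase along it, so the theorem follows from (9).

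Write $|u|_j:=(u^\top\Sigma_ju)^{1/2}$, which is nondecreasing in $j$. Suppose that run $j$ passes and is regular for $u$. Apply (4) with $k=N$, and use $\|u\|^2-\|z_N-u\|^2\le2\langle z_N,u\rangle$. By (3), (6), (7) and admissibility,
$$F(y_N)-F(u)+\langle\xi_j,u\rangle\le\frac\epsilon2+\langle r,u\rangle+3\Big(\ell\sum_ta_t^2\langle d_t,u\rangle^2\Big)^{1/2}+\frac{5\ell B\|u\|}{N}.$$
By the Cauchy–Schwarz inequality, the last three terms sum to at most
$$\Big(\frac{1+9\ell}{1600\ell}+\frac{25}{3600}\Big)^{1/2}|u|_{j+1}\le\frac18|u|_{j+1}.$$
Hence
$$F(y_N)-F(u)+\langle\xi_j,u\rangle\le\frac\epsilon2+\frac18|u|_{j+1}.\tag{10}$$

All runs are regular for $u$ except with probability $105\ell Ne^{-\ell}$. If $u=0$, then (10) with $j=0$ already proves (9). So let $u\ne0$.

The variables $Z_j:=\langle\xi_j,u\rangle/|u|_j$, for $1\le j\le J$, are independent standard normals. After a rejection, we complete this sequence with fresh normals. Since $\mathbb P(Z_j\ge1/2)>0.3$, Hoeffding's inequality shows that at least $\ell$ indices have $Z_j\ge1/2$, except with probability $e^{-\ell}$.

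Assume that both of these events occur, that the test accepts, and that $F(\hat x)>F(u)+\epsilon$. Then (10) with $j=0$ gives $|u|_1>4\epsilon$. For $j\ge1$ we have $F(y_N)\ge F(u)$, because $\|y_N\|\le D$. So whenever $Z_j\ge1/2$, inequality (10) gives
$$|u|_{j+1}\ge4|u|_j-4\epsilon\ge3|u|_j .$$
Consequently
$$|u|_{J+1}^2\ge9^\ell\,\tau^2\|u\|^2.\tag{11}$$

On the other hand, each run that passes has $\|r\|^2\le\epsilon^2/D^2\le n\tau^2$. It also has
$$1600\,\ell\sum_ta_t^2\|d_t\|^2\le6400\,\ell B^2/N\le2N\tau^2 .$$
Therefore
$$|u|_{J+1}^2\le\big(1+21\ell(1600\ell n+2N)\big)\tau^2\|u\|^2\le34000\,\ell^2e^{\ell/2}\,\tau^2\|u\|^2 .$$
Since $\ell\ge20$, this contradicts (11). The probability in (9) is thus at most $106\ell Ne^{-\ell}\le\delta$. ∎

### 4.2 The Test is Fast

**Theorem 2.** There is an absolute constant $C$ with the following property. Let Assumptions 1 and 2 hold, and suppose that
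$$D\ge C\ell^{3/2}R,\qquad N\ge C\left[\sqrt{\frac{LD^2}{\epsilon}}+\Big(\frac{\ell(M+\sigma)D}{\epsilon}\Big)^2+\Big(\frac{\ell\sigma w}{\epsilon}\Big)^q\right].\tag{12}$$
Then Algorithm 2 accepts with probability at least $1-\delta$.

*Proof.* The set $K_\epsilon$ is nonempty and compact, so $F$ has a minimizer $x^*$, and $\|x^*\|\le R$. Put $\beta:=\epsilon/100$ and $\omega(\xi):=\sup_{x\in K_\epsilon}|\langle\xi,x\rangle|$. For large $C$, condition (12) implies admissibility, together with
$$\frac{R^2}{\gamma}\le\beta,\qquad\frac{14\ell sD}{\sqrt N}\le\beta,\qquad\frac{4\gamma L}{N^2}\le\frac12.\tag{13}$$

*Step 1: a run that is regular for $x^*$ and has $\omega(\xi)\le\beta$ passes.*

Let $y\in\operatorname{dom}h$ and $\Delta=F(y)-F^*$. By convexity, $x^*+(y-x^*)/\max\{1,\Delta/\epsilon\}$ lies in $K_\epsilon$. Thus $\langle\xi,y-x^*\rangle\le2\beta\max\{1,\Delta/\epsilon\}$, and
$$F_\xi(y)-F_\xi(x^*)\ge\tfrac12\big(F(y)-F^*\big)-2\beta.\tag{14}$$

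Suppose that the run reaches step $k$. If it aborts there, complete that step, for the analysis only, by defining $y_k$ and $z_k$ with $c_k=f'(y_k)$ and $d_k=0$. Then $e_k=0$, and Lemma 3 still applies.

For $t\le k$ we have $y_t-\tilde y_t=(a_t/W_t)(x_t-z_{t-1})$. Assumption 2, regularity and (13) give
$$\begin{aligned}\|z_t-x_t\|&\le\gamma a_t\big(L\|y_t-\tilde y_t\|+M+12\sigma+\|d_t\|\big)\\&\le\tfrac12\|x_t-z_{t-1}\|+\gamma a_t\big(M+12\sigma+\|d_t\|\big).\end{aligned}$$
Squaring and summing yields
$$E_k\le P-\frac{\|x_k-z_{k-1}\|^2}{4\gamma},\qquad P:=\gamma\sum_{t\le N}a_t^2\big(M+12\sigma+\|d_t\|\big)^2 .$$
By (5), $P=O(\ell\gamma(M+\sigma)^2/N)$. Hence $P\le\beta$ for large $C$.

Now apply (4) with $u=x^*$. By (6), (7) and (13), its noise term is at most $2\beta$. Using (14), we obtain
$$\frac{W_k}2\big(F(y_k)-F^*\big)+\frac{\|z_k-x^*\|^2}{2\gamma}+\frac{\|x_k-z_{k-1}\|^2}{4\gamma}\le6\beta.\tag{15}$$
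Here $\gamma\beta=D^2/100$, and $R\le D/10$ by (13). So (15) gives $\|z_k\|\le0.45D$ and $\|x_k-z_{k-1}\|\le0.49D$. The first bound also holds at index $k-1$, and hence $\|x_k\|\le D$. The run therefore never aborts, and $\|z_N\|\le D$.

Taking $k=N$ in (15) gives $F(y_N)-F^*\le12\beta$, so $y_N\in K_\epsilon$. Thus $E_N+\langle\xi,y_N\rangle\le2\beta$, and the run passes.

*Step 2: the tilts are small.*

Let $j\ge1$, and suppose that all earlier runs were regular and passed. Write $\xi_j=\tau\zeta+\xi'$, where $\zeta\sim\mathcal N(0,I)$ and $\xi'\sim\mathcal N(0,\Sigma_j-\tau^2I)$. By (5) and admissibility,
$$\operatorname{tr}(\Sigma_j-\tau^2I)\le1600\ell\cdot20\ell\cdot\frac{2\epsilon^2}{D^2}\le\Big(\frac{253\,\ell\epsilon}{D}\Big)^2 .$$
A $b$-Lipschitz function of a standard Gaussian vector exceeds its mean by $b\sqrt{2\ell}$ with probability at most $e^{-\ell}$. Apply this to $\|\xi'\|$ and to $\sup_{x\in K_\epsilon}\langle\pm\zeta,x\rangle$. Except with conditional probability $3e^{-\ell}$,
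$$\|\xi'\|\le506\,\ell^{3/2}\epsilon/D,\qquad\omega(\zeta)\le w+R\sqrt{2\ell}.$$
Since $\tau\le2\epsilon/D$, $w\le\sqrt nR$ and $B/N=7\sigma N^{-1/q}$, it follows that
$$\omega(\xi_j)\le510\,\ell^{3/2}\,\frac{\epsilon R}{D}+420\,\ell\sigma wN^{-1/q}.$$
By (12), this is at most $\beta$ for large $C$.

Since $\xi_0=0$, induction on $j$ shows that all runs pass, except with probability $105\ell Ne^{-\ell}+60\ell e^{-\ell}\le\delta$. ∎

## 5 An Algorithm with Unknown Constants

Theorem 1 holds for every choice of $N$ and $D$, so we may search over both.

**Algorithm 3** (input $x_0,\epsilon,\delta,\sigma,p$). List the pairs $(i,j)$ of integers with $i\ge0$ in nondecreasing order of the key $2^i(1+|j|)$. For each pair in turn, execute
$$\operatorname{Test}\Big(2^i,\ 2^j,\ \epsilon,\ \frac{\delta}{8\cdot2^i(1+|j|)^2}\Big)$$
from $x_0$. Stop at the first acceptance and return its output.

**Theorem 3.** Algorithm 3 is $(\epsilon,\delta)$-safe. If Assumption 2 also holds, then with probability at least $1-\delta$ it stops within $O(\Lambda^9T)$ oracle calls, where $T$ and $\Lambda$ are defined in (2) and the implied constant is absolute.

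*Proof.* The confidence parameters sum to $\frac\delta4(\frac{\pi^2}3-1)<\delta$. Safety follows from Theorem 1.

Let $C_1$ be a large absolute constant. Choose $N=2^i$ and $D=2^j$ with
$$C_1\Lambda^5T\le N<2C_1\Lambda^5T,\qquad C_1^{1/4}\Lambda^{3/2}R\le D<2C_1^{1/4}\Lambda^{3/2}R .$$
For this pair, both $1+|j|$ and $\ell$ are $O(\Lambda\log C_1)$. The bracket in (12) is therefore $O(C_1^{1/2}(\log C_1)^2\Lambda^5T)$. So both conditions in (12) hold once $C_1$ is large enough. By Theorem 2, this test accepts with probability at least $1-\delta$ if it is reached.

Its key is $X=O(\Lambda^6T)$. Every pair with key at most $X$ has $\ell=O(\Lambda)$. The values of $N$ over these pairs sum to at most $\sum_{|j|\le X}2X/(1+|j|)=O(X\Lambda)$. The total number of calls is thus $O(X\Lambda^3)=O(\Lambda^9T)$. ∎

**Remark 1.** Suppose that $\|f'(x)-f'(y)\|\le H\|x-y\|^\nu$ for some $\nu\in[0,1]$, and put $k=(HR^{1+\nu}/\epsilon)^{2/(1+3\nu)}$. The choices $L=\epsilon k^2/R^2$ and $M=\epsilon\sqrt k/R$ give $L^\nu M^{1-\nu}=H$, so they satisfy the first condition of Assumption 2. Hence $T=O(1+k+(\sigma R/\epsilon)^2+(\sigma w/\epsilon)^q)$, although $H$ and $\nu$ are unknown to the algorithm.

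We now return to the setting of [14]. Use Algorithm 3 in Proposition 1, with $\delta_k=\delta/(2k(k+1))$. The resulting certificates are valid with probability at least $1-\delta/2$, for any $\epsilon_0>0$ and any problem satisfying Assumption 1.

**Corollary 1.** Let Assumption 1 hold, and let $\nabla f$ be $L$-Lipschitz. Suppose that $F$ has a minimizer $x^*$ with
$$F(x)-F^*\ge\tfrac12(x-x^*)^\top Q(x-x^*)\qquad\text{for all }x,$$
where $Q\succeq\mu I$ and $\mu>0$. Let $\epsilon_0\ge F(x_0)-F^*$ and $0<\epsilon<\epsilon_0$. With probability at least $1-\delta$, the restarted method certifies accuracy $\epsilon$ correctly within
$$\widetilde O\left(1+\sqrt{\frac L\mu}+\frac{\sigma^2}{\mu\epsilon}+\Big(\frac{\sigma^2\operatorname{tr}Q^{-1}}{\epsilon}\Big)^{q/2}\right)\tag{16}$$
calls. The notation hides a polynomial in $|\log(\epsilon/\mu)|$ and in the logarithms of $n$, $1/\delta$, $\epsilon_0/\epsilon$ and the displayed expression. If $f$ is $\mu$-strongly convex, one may take $Q=\mu I$.

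*Proof.* Suppose that $F(x^{(k-1)})-F^*\le2\epsilon_k$. The growth condition places $K_{\epsilon_k}$ within distance $4\sqrt{\epsilon_k/\mu}$ of $x^{(k-1)}$. It also bounds the Gaussian width of $K_{\epsilon_k}$ by $\sqrt{2\epsilon_k\operatorname{tr}Q^{-1}}$. Apply both parts of Theorem 3, with $M=0$, to each of the first $\lceil\log_2(\epsilon_0/\epsilon)\rceil$ stages. The total failure probability is at most $2\sum_k\delta_k=\delta$. ∎

## 6 The Cost of Safety

When $\mu$ is known, the rate of [11] has no analogue of the last term in (16). We now show that a safe algorithm cannot avoid this term. The bound holds problem by problem, even for an algorithm designed with the given problem in mind.

**Theorem 4.** Let $h=0$, let $f$ be convex and bounded below, and let its oracle satisfy Assumption 1 with $\sigma/2$ in place of $\sigma$. Suppose that $K_\epsilon$ contains an ellipsoid with semi-axes $\rho_1,\dots,\rho_n\ge0$, and put $\varrho=(\sum_i\rho_i^2)^{1/2}$.

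Consider an algorithm that is $(\epsilon,1/10)$-safe for the noise parameters $(\sigma,p)$. If it stops on this problem within $N\geq1$ calls with probability at least $1/2$, then
$$(20N)^{1/q}\sqrt{2\log(20N)}\ \ge\ \frac{\sigma\varrho}{4\epsilon}.\tag{17}$$

*Proof.* Assume $\varrho>0$. Normalize so that $\inf f=0$, the ellipsoid is centered at the origin, and its axes are the coordinate axes. Put
$$\pi_0=\frac1{20N},\qquad\theta=\big(2\log(20N)\big)^{-1/2}.$$
Let $z=\theta(\pm\rho_1,\dots,\pm\rho_n)$, with independent uniform signs. Then $\|z\|=\theta\varrho$. Set $v=z/\|z\|$.

*A hidden valley.* Let $f_z$ be the supremum of all affine functions $\phi\le f$ with $\phi(z)\le\epsilon$. The zero function is one of them. So $f_z$ is convex, $0\le f_z\le f$, and $f_z(z)\le\epsilon$.

Call a point $x$ *blind* if the tangent $\phi_x(y)=f(x)+\langle f'(x),y-x\rangle$ satisfies $\phi_x(z)\le\epsilon$. At a blind point, $f_z(x)=f(x)$ and $f'(x)\in\partial f_z(x)$.

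Fix $x$, and write $g=f'(x)$ and $|g|_\rho=(\sum_i\rho_i^2g_i^2)^{1/2}$. Since $\phi_x\le f\le\epsilon$ on the ellipsoid, we have $\phi_x(0)+|g|_\rho\le\epsilon$. Thus $x$ is blind whenever $\langle g,z\rangle\le|g|_\rho$. By Hoeffding's inequality, this fails with probability at most $e^{-1/(2\theta^2)}=\pi_0$.

*A hidden slope.* Put $\eta=\frac\sigma2\pi_0^{1/q}$, and define
$$\tilde f_z(x):=f_z(x)-\eta\langle v,x\rangle .$$
Its oracle works as follows. At a blind point, draw $G$ from the original oracle. Elsewhere, let $G$ be the least-norm subgradient of $f_z$. Return $G-\frac\sigma2\pi_0^{-1/p}\chi v$, where $\chi$ is a fresh Bernoulli variable with mean $\pi_0$.

The mean of this answer is a subgradient of $\tilde f_z$. Since $\chi-\pi_0$ has $L^p$ norm at most $\pi_0^{1/p}$, the noise has $L^p$ norm at most $\sigma$. So Assumption 1 holds.

*Coupling.* Run the algorithm on $f$, independently of $z$. By the symmetry of $z$, with probability at least $1/4$ it stops within $N$ calls at a point $\hat x$ with $\langle v,\hat x\rangle\le0$.

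Its first $N$ queries are all blind, except with probability $1/20$. The first $N$ values of $\chi$ all vanish, except with probability $1/20$. On these events, the coupled execution on $\tilde f_z$ receives identical answers. Hence, with probability at least $3/20$, it stops at a point satisfying
$$\tilde f_z(\hat x)\ge0,\qquad\text{whereas}\qquad\inf\tilde f_z\le\tilde f_z(z)\le\epsilon-\eta\theta\varrho .$$
If $\eta\theta\varrho>2\epsilon$, then for some choice of signs the algorithm issues a false certificate with probability at least $3/20$. This contradicts safety. Therefore $\eta\theta\varrho\le2\epsilon$, which is (17). ∎

**Corollary 2.** In the setting of Theorem 4, the following statements hold, with an absolute constant $c>0$.

1. If $K_\epsilon$ is an ellipsoid, then $N\ge c\,(\sigma w/\epsilon)^q/\log(2+\sigma w/\epsilon)$.
2. If $f$ is quadratic with Hessian $Q\succ0$, then $N\ge c\,Y^{q/2}/\log(2+Y)$, where $Y=\sigma^2\operatorname{tr}(Q^{-1})/\epsilon$.
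3. If $\sigma>0$ and $K_\epsilon$ is unbounded, the algorithm runs forever with probability at least $1/2$.

*Proof.* Since $q\le2$, inequality (17) gives $N\ge c'(\sigma\varrho/\epsilon)^q/\log(2+\sigma\varrho/\epsilon)$ for an absolute $c'>0$. For an ellipsoid, $w\le\varrho$. For the quadratic, $\varrho^2=2\epsilon\operatorname{tr}Q^{-1}$. An unbounded convex set contains arbitrarily long segments, which are degenerate ellipsoids, so (17) then fails for every finite $N$. ∎

To compare (16) with Corollary 2, take a quadratic with $\mu=\lambda_{\min}(Q)$. Let $S=\sigma^2/(\mu\epsilon)$ be the usual statistical cost, and let $d=\mu\operatorname{tr}Q^{-1}\in[1,n]$. Up to logarithms, the cost of safety is $(dS)^{q/2}$:

| Noise | Cost of safety | At most $S$ when |
|---|---|---|
| $p=2$ | $dS$ | $d=1$ |
| $2<p<\infty$ | $(dS)^{p/(2p-2)}$ | $S\ge d^{\,p/(p-2)}$ |
| $p=\infty$ | $\sqrt{dS}$ | $S\ge d$ |

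**Remark 2.** The cost does not come from guarding against nonsmooth functions. Let $f(x)=\frac12x^\top Qx$ with $0\prec Q\preceq LI$, and use the ellipsoid $\{x^\top Qx\le\epsilon\}$. In the proof of Theorem 4, replace $f_z$ by the convex conjugate of
$$\psi(g)=\max\Big\{\tfrac12g^\top Q^{-1}g,\ \tfrac14g^\top Q^{-1}g+\langle g,z\rangle-\epsilon\Big\}.$$
Again $0\le f_z\le f$ and $f_z(z)\le\epsilon$. Now call $x$ blind if $g=Qx$ satisfies $\langle g,z\rangle\le|g|_\rho=(\epsilon g^\top Q^{-1}g)^{1/2}$. At such a point the first branch of $\psi$ is active, so $\phi_x\le f_z$, and the rest of the proof is unchanged.

Since $\psi$ is $1/(2L)$-strongly convex, $\nabla\tilde f_z$ is $2L$-Lipschitz. Thus part 2 of Corollary 2 holds even if safety is required only for convex functions with $2L$-Lipschitz gradient.

## 7 Conclusion

Convexity and a moment bound on the noise suffice to certify the objective gap with high probability. Under Assumption 2, the certificate is reached at the accelerated stochastic rate plus the term $(\sigma w/\epsilon)^{p/(p-1)}$, up to polylogarithmic factors. That term is unavoidable on non-composite problems with ellipsoidal sublevel sets whose actual noise is at most $\sigma/2$. The noise bound itself cannot be dropped, as one sees by letting $\sigma\to\infty$ in (17).

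Two gaps remain. First, the logarithmic factors and constants have not been optimized, and we report no numerical experiments. Second, our upper bound involves the Gaussian width of $K_\epsilon$, while our lower bound involves its inscribed ellipsoids. These agree up to constants for balls and ellipsoids, but not for all convex bodies, and the exact cost for a general shape is open.
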